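# The onset of retrieval in attractor neural networks on scale-free graphs: rigorous results

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse Hopfield-type networks that store finitely many patterns on a random graph with degree distribution $p(k)$. Replica theory predicts a retrieval or a spin glass bifurcation when one of two explicit parameters, $\Lambda_R$ or $\Lambda_{SG}$, passes through 1. For $\langle k^2\rangle<\infty$ and $\Lambda_{SG}\le1$ we prove that the free energy is the lowest replica-symmetric one, in any pattern fields. For odd, strictly increasing learning rules we show that the paramagnetic phase ends exactly at the first bifurcation, provided the two do not coincide.

Suppose further that retrieval comes first, that at least three patterns are stored, and that either $\langle k^4\rangle<\infty$ or $p(k)\sim C_0k^{-\gamma}$ with $3<\gamma\le5$. Then just below the critical temperature the optimal solutions are condensed on single patterns. The overlap exponent is $1/2$ in the first case and $1/(\gamma-3)$ in the second, with a logarithmic correction at $\gamma=5$. For Hebbian bonds and $2<\gamma\le3$, where both parameters are infinite, we prove retrieval, measured by degree-weighted overlaps, at all sufficiently high temperatures.

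## 1. Introduction

In Hopfield's model of associative memory [2], stored patterns are ordered states of a frustrated spin system. The fully connected model was solved in [3], and its finitely connected version on Poissonian graphs was treated by the replica method in [4]. Pérez Castillo, Wemmenhove, Hatchett, Coolen, Skantzos and Nikoletopoulos [1] extended the replica calculation to arbitrary degree distributions (see also [5]). They obtained a free energy and two phase boundaries, and predicted retrieval at every temperature when $\langle k^2\rangle=\infty$. Their solution rests on three assumptions: replica symmetry (RS), continuity of the transitions, and condensation of the retrieval solution on one pattern.

Existing theorems concern neighbouring problems.

- The stability of patterns under noiseless dynamics on general graphs is studied in [6].
- The Ising ferromagnet on locally tree-like graphs is solved in [7], and its critical exponents, predicted in [9], are proved in [8]. These proofs use correlation inequalities, which frustration destroys.
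- High-temperature phases are understood for the symmetric Viana–Bray model [10], the antiferromagnet [11] and the ferromagnet at fixed magnetization [12].
- The Mézard–Parisi formula has been proved for independent interactions under symmetry or positivity hypotheses [13]. Hebbian bonds are neither independent nor unbiased.
- Montanari and Ren [14] allow arbitrary signs, but need bounded row sums and a coupling spectrum of width less than one. This excludes both hubs and spontaneous order.

Our objective is to prove each of the three assumptions of [1] near the onset of retrieval. Theorem 1 gives the free energy for $\Lambda_{SG}\le1$ and says which RS solution is the physical one. Theorem 2 locates the end of the paramagnetic phase. Theorem 3 proves condensation and determines the critical behaviour. Theorem 4 treats $2<\gamma\le3$, where $\Lambda_{SG}=\infty$ at every temperature.

Several tools are borrowed. The upper bound on $\log Z$ uses the Aizenman–Sims–Starr scheme [15], pinning [16, 17], and the passage from decorrelation to cavity equations [18]. To obtain decorrelation we combine stochastic stability [19] with the symmetrized relative entropy, which was used on trees in [20]. The lower bound uses a martingale sampling scheme, related in spirit to [21], and the endogeny test of [22]. The planting argument follows [17, 11], and the quadratic form in Lemma 4 is the Bethe Hessian [23].

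## 2. Model definitions

There are $N$ neurons $\sigma_i=\pm1$, and neuron $i$ carries pattern bits $\xi_i\in X=\{-1,1\}^p$, with $p$ fixed. Vertex $i$ has $k_i$ half-edges, and the graph $G_N$ is obtained by pairing all half-edges uniformly at random. We assume that the empirical law of $(k_i,\xi_i)$ converges to $p(k)2^{-p}$, as it does almost surely for random patterns, and that $N^{-1}\sum_ik_i\to c=\langle k\rangle\in(0,\infty)$. As in [1],

$$Z=\sum_\sigma\exp\Big(\sum_{(i,l)\in G_N}K(\xi_i,\xi_l)\sigma_i\sigma_l+\sum_ib(\xi_i)\sigma_i\Big),\qquad K(x,y)=\frac{\beta\phi(x\cdot y)}{c},\quad b(x)=\beta\,\mathbf h\cdot x .$$

Hebbian bonds have $\phi(s)=s$. We write $P_N=N^{-1}\log Z$, which is $-\beta$ times the free energy per neuron. The plain and degree-weighted overlaps are

$$m^\mu(\sigma)=\frac1N\sum_i\xi_i^\mu\sigma_i,\qquad M^\mu(\sigma)=\frac{\sum_ik_i\xi_i^\mu\sigma_i}{\sum_ik_i}.$$

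A set of configurations is *negligible* if, with probability tending to one, its Gibbs weight is exponentially small in $N$.

Inside expectations, $x$ and $y$ are independent and uniform on $X$, $k$ has law $p(k)$, and $j$ is the excess degree, $\mathbb P(j=k-1)=kp(k)/c$. With $t=\tanh K(x,y)$ we put

$$B=\mathbb Ej=\frac{\langle k^2\rangle-\langle k\rangle}{\langle k\rangle},\quad\theta=\mathbb E[t\,x^1y^1],\quad\tau=\mathbb Et^2,\quad\Lambda_R=B\theta,\quad\Lambda_{SG}=B\tau .$$

Note that $\mathbb E_y\,t(x,y)^2=\tau$ for every $x$. The phase boundaries predicted in [1] are $\Lambda_R=1$ and $\Lambda_{SG}=1$.

Let $u_t(h)=\operatorname{artanh}(t\tanh h)$. Then

$$u_t'(h)=\frac{\tanh(h+K)-\tanh(h-K)}2=\frac{\sinh 2K}{2\cosh(h+K)\cosh(h-K)},\qquad|u_t'(h)|\le|t|,\tag{1}$$

with strict inequality when $th\ne0$. A *solution* is a family of laws $Q=(Q_x)_{x\in X}$ satisfying the RS equations

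$$W_x=\operatorname{Law}\Big(b(x)+\sum_{\ell\le j}u_\ell\Big),\ \ u_\ell\sim Q_x\text{ independent};\qquad Q_x=\operatorname{Law}\big(u_{t(x,y)}(h)\big),\ \ h\sim W_y.\tag{2}$$

Given $x,y$, let $n,n'$ be the hyperbolic tangents of independent samples of $W_x,W_y$, and put $\bar n(x)=\mathbb E[n\mid x]$. At a solution, the RS expressions of [1] for $-\beta f$ and for the overlaps are

$$\Psi(Q)=\mathbb E\log\frac{2\cosh(b(x)+\sum_{\ell\le k}u_\ell)}{\prod_{\ell\le k}\cosh u_\ell}+\frac c2\,\mathbb E\log\frac{\cosh K}{1+tnn'},\qquad m^\mu(Q)=\mathbb E\,x^\mu\tanh\Big(b(x)+\sum_{\ell\le k}u_\ell\Big).$$

For $\mathbf h=0$ there is the trivial solution $Q_x=\delta_0$, with value $\Psi_0=\log2+\frac c2\mathbb E\log\cosh K$.

Messages are bounded by $\max|K|$, so solutions form a weakly compact set. Both (2) and $\Psi$ are jointly continuous in $Q$, $K$, $\mathbf h$ and the degree law, when the latter converges together with its mean.

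We use three standard facts.

1. $G_N$ converges locally to the Galton–Watson tree with root degree $k$, offspring number $j$ and independent uniform patterns [24]. If the numbers of edges between finitely many vertex classes are prescribed, the same exploration gives the corresponding multi-type tree.
2. Transposing two half-edges changes the logarithm of $Z$, or of its restriction to a fixed set of configurations, by at most $4\max|K|$. By Azuma's inequality, deviations of order $N$ are exponentially unlikely, also in the multi-class model. Limits of $P_N$ may thus be read in mean or in probability. Adding one edge, unpaired half-edge or isolated vertex changes $\mathbb E\log Z$ by $O(1)$.
3. $G_N$ is simple with probability $e^{-o(N)}$ [25]. By the previous fact, our theorems therefore also hold for the uniform simple graphs used in [1].

The letter $C$ denotes constants that may change from line to line.

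## 3. Cavity calculation of the free energy and order parameters

**Theorem 1.** *Let $\phi$ be arbitrary, $B<\infty$ and $\Lambda_{SG}\le1$. For every $\mathbf h$,*

$$\lim_{N\to\infty}P_N=P(\mathbf h):=\max\{\Psi(Q):Q\text{ solves }(2)\}.$$

*Moreover $P(\mathbf h+\mathbf e)=P(\mathbf h)+\beta\max_Q\mathbf e\cdot m(Q)+o(|\mathbf e|)$, where $Q$ ranges over the maximizers at $\mathbf h$.*

We begin with the lower bound. Let $S(m)$ be the entropy of a spin with mean $m$, and let $I$ denote mutual information. Define

$$\psi_K(m,m')=\max\{K\,\mathbb E\sigma\sigma'-I(\sigma;\sigma')\},$$

where the maximum is over pairs of spins with means $m,m'$. This function is continuous. For $|m|,|m'|<1$ the optimal pair is the one with law proportional to $e^{K\sigma\sigma'+h\sigma+h'\sigma'}$ and the given means. On a graph with couplings $K_e$ and fields $b_v$, put

$$\Phi(m)=\sum_v[S(m_v)+b_vm_v]+\sum_{e=(v,w)}\psi_{K_e}(m_v,m_w).$$

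**Lemma 1.** *Let graphs on $N$ vertices, with bounded couplings and uniformly integrable degrees, converge locally to a weighted tree. Suppose that the expected sum of $\prod_e\tanh^2K_e$ over paths of length $r$ from the root is bounded in $r$. Then, for any fields, $\log Z\ge\max_m\Phi(m)-o(N)$.*

*Proof.* Both $\log Z$ and $\Phi$ are 1-Lipschitz in each coupling. We may therefore multiply the couplings by $\lambda<1$, after which the path sums tend to zero. We may also delete the edges that touch a vertex of degree above $D$ or lie on a cycle of length at most $2r+1$. The limits are taken in the order $N,r,D,\lambda$.

Given $m$ and a vertex $o$, consider the Markov chain on the radius-$r$ ball around $o$ whose edge marginals are the optimal pairs. Sample $\sigma_o$. Put $\tilde m_v=\mathbb E[\sigma_v\mid\sigma_o]$ in the ball and $\tilde m_v=m_v$ outside it.

In expectation, the term of $\Phi$ at a vertex $v$ of the ball decreases by $I(\sigma_o;\sigma_v)$. For an edge of the ball from $v$ to its child $w$, the conditional pair is admissible for $(\tilde m_v,\tilde m_w)$, and

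$$I(\sigma_v;\sigma_w\mid\sigma_o)=I(\sigma_v;\sigma_w)-I(\sigma_o;\sigma_w).$$

So this edge gains at least what $w$ loses. Inside the ball, only the loss $S(m_o)$ at the root is left uncompensated.

For an edge leaving the ball we use duality. If $|m'|<1$ and $\sigma$ has mean $m$, then

$$\psi_K(m,m')+S(m')=\min_h[\mathbb E\log2\cosh(K\sigma+h)-hm'].$$

By (1), $\partial_m^2\psi_K=-u_t'(h)^2/\mathbb E\cosh^{-2}(K\sigma+h)\ge-\frac14\sinh^22K$. If $|m'|=1$, then $\psi_K$ is linear in $m$. An edge leaving the ball at $v$ thus loses at most $C\operatorname{Var}\tilde m_v$. Along each edge of the chain, the conditional mean is affine with slope at most $|t_e|$ in modulus, again by (1). Hence

$$\mathbb E\Phi(\tilde m)\ge\Phi(m)-S(m_o)-CD\sum_{v:\,\operatorname{dist}(o,v)=r}\ \prod_{e\in[o,v]}t_e^2.\tag{3}$$

Apply this step at $o=1,\dots,N$ in turn. A magnetization equal to $\pm1$ never changes again, so the final $m$ is the configuration $\sigma$ of sampled values. By the chain rule its entropy is the sum of the expected terms $S(m_o)$. Also $e^{\Phi(\sigma)}$ is its Boltzmann weight. The Gibbs variational principle and the sum of (3) over $o$ give the claim. ∎

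**Lemma 2.** *Let $B<\infty$, $\Lambda_{SG}\le1$, and let $Q$ be a solution for $(K,\mathbf h)$. For every $\mathbf h'$ and every symmetric kernel $K'$ with $B\max_x\mathbb E_y\tanh^2K'(x,y)\le1$,*

$$\liminf P_N(K',\mathbf h')\ge\Psi(Q)+\beta(\mathbf h'-\mathbf h)\cdot m(Q)+\frac c2\,\mathbb E\Big[(K'-K)\frac{t+nn'}{1+tnn'}\Big].\tag{4}$$

*Proof.* By (2) and Kolmogorov's theorem, the tree with offspring number $j$ carries upward fields and messages that have laws $W,Q$ and obey the recursion. Take two copies, conditionally independent given the tree and its patterns. Given the root's pattern and degree, the differences of its incoming messages are independent and centred. Therefore

$$\mathbb E(h-h')^2=B\,\mathbb E(u-u')^2\le\Lambda_{SG}\,\mathbb E(h-h')^2 .$$

The middle term is finite, and by (1) the inequality is strict unless $h=h'$. So each message is a function of the subtree below it.

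This defines messages on all directed edges of the limit tree. Put $H_v=b(\xi_v)+\sum_wu_{w\to v}$ and $m_v=\tanh H_v$. The optimal pair on $(v,w)$ has fields $h_{v\to w},h_{w\to v}$ and correlation $(t+nn')/(1+tnn')$. Direct evaluation gives

$$S(m_v)+b(\xi_v)m_v=\log2\cosh H_v-\sum_wu_{w\to v}m_v,$$

$$\psi_K(m_v,m_w)=\log\frac{\cosh K}{(1+tnn')\cosh u_{w\to v}\cosh u_{v\to w}}+u_{w\to v}m_v+u_{v\to w}m_w .$$

The mean of $\Phi$ per vertex is therefore $\Psi(Q)$. Using the same pairs with the parameters $(K',\mathbf h')$ gives the right side of (4). Finally, approximate $m_v$ by its conditional expectation given a large ball, transfer it to $G_N$ by local convergence, and apply Lemma 1. ∎

*Proof of Theorem 1.* Lemma 2 gives $\liminf P_N\ge P$. For the converse we fix $D$ and $s<1$ and introduce an auxiliary graph $G$, indexed by a real parameter $N$. Take independent Poisson numbers of

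- vertices with each pattern and each number of half-edges, with means $N$ times the law of $(x,\min(k,D))$;
- edges, with mean $sN\,\mathbb E\min(k,D)/2$;
- *clamped neurons* of each kind $(x,\pm)$, with mean $\sqrt N$.

Each edge occupies two half-edges and each clamped neuron one, all distinct and chosen uniformly. A clamped neuron $(x,\pm)$ attached to $v$ adds the field $\pm K(x,\xi_v)$. The remaining half-edges are *free*. We ignore the exponentially unlikely event that the number of free half-edges is less than half its typical value.

The limiting degree law of $G$ is $\operatorname{Bin}(\min(k,D),s)$. In this proof $j$ denotes its excess degree, so that $\tau\,\mathbb Ej\le s<1$.

Shifting the Poisson counts by a bounded amount changes their law by $o(1)$ in total variation. This has two consequences.

**(S1)** Attaching boundedly many clamped neurons at random free half-edges changes the law of $G$ by $o(1)$.

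**(S2)** Up to $o(1)$, the graph $G$ seen from the vertex of a random free half-edge has the law of $(G^+,v)$. Here $G^+$ is $G$ with a new vertex $v$, of uniform pattern $x$, joined to $j$ random free half-edges $w_1,\dots,w_j$.

To see (S2), note that the vertex is size-biased and that its other half-edges are paired, asymptotically independently, with probability $s$. Deleting it leaves the same model with shifted counts, in which the released half-edges are uniform among the free ones.

Let $F(N)=\mathbb E\log Z(G)$. We work along a sequence on which $F'(N)$ tends to its upper limit, and pass to subsequences so that the bounded quantities below converge. Coincidences among boundedly many sampled vertices have probability $o(1)$ and are discarded. Since degrees are bounded, all conditional spin probabilities are bounded away from 0 and 1.

*Step 1: decorrelation.* Let $\mu$ be the Gibbs measure of $G$. Let $\alpha$ be the spins at $q$ random free half-edges, and let $w$ be a further one. The limits $H_q$ of the mean conditional entropies $\mathbb EH(\sigma_w\mid\alpha)$ decrease with $q$.

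Given $\alpha$, the mean relative entropy of $(\sigma_{w_1},\dots,\sigma_{w_j})$ with respect to the product of its marginals tends to $\sum_{i<j}(H_q-H_{q+i})$, by the chain rule. This vanishes as $q\to\infty$. By Pinsker's inequality these spins are then conditionally independent up to a vanishing error. We write $\approx$ for equality up to errors that vanish in mean as $N\to\infty$ and then $q\to\infty$.

Put $h_w=\operatorname{artanh}\mu(\sigma_w)$ and $h_w(\alpha)=\operatorname{artanh}\mu(\sigma_w\mid\alpha)$. Let $\mathsf P_\pm$ be the laws of $\alpha$ given $\sigma_w=\pm1$, and define

$$J_w=\sum_\alpha(\mathsf P_+-\mathsf P_-)\log\frac{\mathsf P_+}{\mathsf P_-}=2\sum_\alpha(\mathsf P_+-\mathsf P_-)\,(h_w(\alpha)-h_w).$$

This quantity is bounded, and every summand is nonnegative.

Let $\mu_\pm$ be the laws of $\alpha$ after a clamped neuron $(x,\pm)$ is attached at $w$. With $t=t(x,\xi_w)$ we have $\mu_+-\mu_-=u_t'(h_w)(\mathsf P_+-\mathsf P_-)$. Let $g^x_\pm(G)$ be the average of $\mu_\pm(2u_t(h_w(\alpha)))$ over $w$ and the positions of $\alpha$. Subtracting the constant $2u_t(h_w)$ and using (1) twice gives

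$$\mathbb E[g_+^x(G)-g_-^x(G)]\le\tau\,\mathbb EJ_w.\tag{5}$$

Now consider $J_v$ in $G^+$. Given $\sigma_v=\pm1$, the other spins follow the Gibbs measure $\hat\mu_\pm$ of $G$ with clamped neurons $(x,\pm)$ at all of $w_1,\dots,w_j$. These measures have bounded densities with respect to $\mu$. Conditional independence gives

$$J_v\approx\sum_{\ell\le j}(\hat\mu_+-\hat\mu_-)\big(2u_{t_\ell}(h_{w_\ell}(\alpha))\big),\qquad t_\ell=t(x,\xi_{w_\ell}).$$

Fix $x$, $j$, $\ell$ and the sign. Let $G'$ be $G$ with only the $j-1$ clamped neurons at the $w_i$, $i\neq\ell$. By conditional independence again, $h_{w_\ell}(\alpha)$ may be computed in $G'$ instead of $G$. Thus

$$\mathbb E\hat\mu_\pm\big(2u_{t_\ell}(h_{w_\ell}(\alpha))\big)\approx\mathbb Eg_\pm^x(G')\approx\mathbb Eg_\pm^x(G),$$

where the last step is (S1).

By (S2) and (5), the limit $\mathcal J=\lim_q\lim_N\mathbb EJ_w$ satisfies $\mathcal J\le s\mathcal J$, so it is zero. But $J_w$ increases with $q$ and dominates $I(\sigma_w;\alpha)$. Hence $H_q=H_0$ for all $q$. The spins at boundedly many random free half-edges are therefore asymptotically independent under $\mu$ itself.

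*Step 2: the RS equations.* Let $\pi_G$ be the empirical law of $(\xi_w,h_w)$ over free half-edges. For a law $\pi$, let $\mathcal T\pi$ be the law of $(x,\,b(x)+\sum_{\ell\le j}u_{t(x,y_\ell)}(h_\ell))$, with independent $(y_\ell,h_\ell)\sim\pi$.

By Step 1, the pattern and field of $v$ in $G^+$ have asymptotically the law $\mathcal T\pi_G$ given $G$. Also by Step 1, $\pi_{G^+}-\pi_G\to0$ weakly in probability. For a continuous test function $g$, put $Y(\pi)=\pi(g)-\mathcal T\pi(g)$. Then (S2) gives

$$\mathbb E[\pi_G(g)Y(\pi_G)]=\mathbb E[\mathcal T\pi_G(g)Y(\pi_G)]+o(1),$$

that is, $\mathbb EY(\pi_G)^2\to0$. Every limit in law of $\pi_G$ is thus almost surely a solution of (2) for the degree law of $G$.

*Step 3: the free energy.* The derivative $F'(N)$ is the sum, over the Poisson counts, of the derivative of the mean times the expected effect on $\log Z$ of raising that count by one. Clamped neurons contribute $o(1)$. By Step 1, an extra edge contributes $\mathcal E=\mathbb E\log[\cosh K\,(1+tnn')]$ in the limit.

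An extra vertex receives $i\sim\operatorname{Bin}(\min(k,D),s)$ of the existing edges. Its effect is that of deleting $i$ random edges and attaching the vertex to $i$ random free half-edges. In the limit this is

$$\mathbb E\log\sum_{\sigma=\pm1}e^{b(x)\sigma}\prod_{\ell\le i}\cosh K_\ell\,(1+\sigma t_\ell n_\ell)\;-\;\mathcal E\,\mathbb Ei .$$

Edges arrive at rate $\frac12\mathbb Ei$, so the total is an average of $\Psi$ over solutions. Hence $\limsup F(N)/N\le\max\Psi$ for the degree law of $G$.

Finally, $F(N)/N$ differs from $\mathbb EP_N$ by $O(1-s+\mathbb E(k-D)^+)+o(1)$. Letting $s\to1$ and $D\to\infty$, compactness and continuity give $\limsup P_N\le P$.

For the last assertion, apply (4) to the maximizers at $\mathbf h$ and to those at $\mathbf h+\mathbf e$. The latter accumulate on the former as $\mathbf e\to0$. ∎

## 4. Phase diagram and order parameters

From now on $\mathbf h=0$ unless stated otherwise, and $\phi$ is odd and strictly increasing. For functions on $X$ we write $(f,g)=\mathbb Ef(x)g(x)$ and $Tf(x)=\mathbb E_y\,t(x,y)f(y)$. Let $\Pi$ be the orthogonal projection onto the span of $x^1,\dots,x^p$.

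The products $\prod_{\mu\in S}x^\mu$ are eigenfunctions of $T$. Their eigenvalues $\theta_S$ are the Fourier coefficients of $t$ as a function of the bits $\eta^\mu=x^\mu y^\mu$. They vanish for even $|S|$ and equal $\theta$ for $|S|=1$. If $1\in S$, then $\theta_S=\mathbb E[\partial_1t\prod_{\mu\in S\setminus\{1\}}\eta^\mu]$, where the half-difference $\partial_1t$ is positive. So $|\theta_S|<\theta$ whenever $|S|\ne1$.

**Theorem 2.** *Let $1<B<\infty$.*

*(a) If $\Lambda_R\le1$ and $\Lambda_{SG}\le1$, then $P=\Psi_0$, and $\{|m(\sigma)|+|M(\sigma)|\ge\delta\}$ is negligible for every $\delta>0$.*

*(b) If $\Lambda_R\le1<\Lambda_{SG}$, then $\limsup P_N<\Psi_0$.*

*(c) If $\Lambda_{SG}<1<\Lambda_R$, then $P>\Psi_0$. For Hebbian bonds, $\{|M(\sigma)|\le\delta\}$ is then negligible for some $\delta>0$.*

Both parameters increase strictly with $\beta$. Let $\beta_R,\beta_{SG}\in(0,\infty]$ be the points where they reach 1. If these differ, the theorem shows that the free energy leaves the analytic paramagnetic branch exactly at the smaller one. No first-order transition intervenes.

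The proof needs a first moment bound. Let $\Gamma_\sigma$ be the empirical law of $(\xi_i,\sigma_i,\xi_l,\sigma_l)$ over directed edges. With high probability every $\Gamma_\sigma$ is within $o(1)$ of the compact set $\mathcal G$ of symmetric laws under which $(x,y)$ is uniform. We take first moments on this event.

For $\Gamma\in\mathcal G$ put $m_x=\Gamma(\sigma\mid x)$, so that $M^\mu=(m,x^\mu)$. For $n:X\to(-1,1)$, let $\Gamma_n\in\mathcal G$ have conditional spin law

$$\frac{(1+t\sigma\sigma')(1+n_x\sigma)(1+n_y\sigma')}{4(1+tn_xn_y)}.$$

Write $\mathrm{KL}$ for relative entropy, identifying a spin law with its mean. By Stirling's formula, a configuration with the right half-edge marginal $\Gamma^{(1)}$ has $\Gamma_\sigma=\Gamma$ with probability $\exp(-\frac{cN}2\mathrm{KL}(\Gamma\|\Gamma^{(1)}\otimes\Gamma^{(1)})+o(N))$. We count such configurations by Chernoff's bound with fields $k_iu_{\xi_i}$, and express the relative entropy in terms of $\Gamma_n$. The exponential rate of the first moment of the terms of $Z$ with $\Gamma_\sigma\to\Gamma$ is then at most

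$$\mathcal A(\Gamma)=\Psi_0+\inf_{u,n}\Big\{\frac c2\mathbb E\log(1+tn_xn_y)-\frac c2\mathrm{KL}(\Gamma\|\Gamma_n)+\mathbb E\big[c\,\mathrm{KL}(m_x\|n_x)+\log\cosh(ku_x)-cu_xm_x\big]\Big\}.\tag{6}$$

The function $\mathcal A$ is upper semicontinuous, and $\Gamma_\sigma$ takes polynomially many values. By Markov's inequality, the maximum of $\mathcal A$ over a closed set bounds the rate of the corresponding part of $Z$.

Letting $n\to m$ and using $\log(1+z)\le z$, we obtain, for any symmetric operator $\tilde T\ge T$,

$$\mathcal A(\Gamma)\le\Psi_0+\mathbb E\log\cosh(ku_x)-\frac c2(u,m),\qquad u=\tilde Tm.\tag{7}$$

Neither (6) nor (7) requires $B<\infty$.

**Lemma 3.** *If $1<B<\infty$ and $\Lambda_R\le1$, then $\mathcal A(\Gamma)\le\Psi_0$, with strict inequality unless $\Gamma=\Gamma_0$.*

*Proof.* We first show that, for all $n\in[-1,1]^X$,

$$\mathbb E\log(1+tn_xn_y)\le\mathbb E\log(1+n_x^2/B).\tag{8}$$

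Replace $1/B$ by a slightly larger $\vartheta$, and let $n$ maximize the left side minus the right side. Moving $n_x$ towards zero cannot increase this difference. With $f(z)=z/(1+z)$, this says that $\mathbb E_yf(tn_xn_y)\ge f(\vartheta n_x^2)$. Since $f$ is concave and increasing, $n_x(Tn)_x\ge\vartheta n_x^2$ for every $x$. But $T\le\theta<\vartheta$, so $n=0$. Letting $\vartheta\downarrow1/B$ proves (8).

The function $z^{-1}\log\cosh z=\int_0^1\tanh(sz)\,ds$ is concave on $z>0$. Jensen's inequality for the size-biased degree therefore gives $\mathbb E\log\cosh(ku)\le\frac c{B+1}\log\cosh((B+1)u)$.

In (6) choose $u$ and $n$ so that $m=\tanh((B+1)u)$ and $n=\tanh(Bu)$, passing to the limit where $|m_x|=1$. With (8) this yields $\mathcal A\le\Psi_0-c\,\mathbb E\Delta(u_x)$, where

$$\Delta(u)=\frac B{B+1}\log\cosh((B+1)u)-\log\cosh(Bu)-\frac12\log\Big(1+\frac{n^2}B\Big).$$

This function is even and vanishes at 0. For $u>0$ and $z=\tanh u$,

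$$\Delta'(u)=B(1-n^2)\Big[\frac z{1+nz}-\frac{n/B}{1+n^2/B}\Big]>0,$$

because $z>n/B$. So $\mathcal A<\Psi_0$ unless $m=0$. If $m=0$, then $\mathcal A\le\Psi_0-\frac c2\mathrm{KL}(\Gamma\|\Gamma_0)$. ∎

**Lemma 4.** *Let graphs with zero fields, bounded couplings and uniformly integrable degrees converge locally to the Galton–Watson tree of Section 2, equipped with i.i.d. weights $t_e=\tanh K_e$. If $B\,\mathbb Et_e^2<1<B\,\mathbb Et_e$, then*

$$\liminf P_N\ge\log2+\frac c2\mathbb E\log\cosh K_e+\delta,$$

*where $\delta>0$ depends only on the limit.*

*Proof.* Let $f$ be a bounded local function of the rooted tree. Expanding $\psi_K$ at $(0,0)$ shows that $\Phi(\lambda f)-\Phi(0)$ per vertex tends to $-\frac12\lambda^2\mathcal Q(f)+O(\lambda^3)$, where

$$\mathcal Q(f)=\mathbb E\,f_o\Big(f_o+\sum_{w\sim o}\frac{t_{ow}^2f_o-t_{ow}f_w}{1-t_{ow}^2}\Big).$$

By Lemma 1 it suffices to find $f$ with $\mathcal Q(f)<0$.

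Delete the edges touching vertices of degree above $D$. The root's component is a tree of the same kind, with degrees $k'_v$ and parameters $c_D\to c$, $B_D\to B$. Put $\bar t=\mathbb Et_e$ and $\eta=(1-B_D\bar t)/(B_D+1)$, which is negative for large $D$. On the remaining edges solve

$$n_{v\to w}=k'_v\eta+\sum_{l\sim v,\ l\ne w}t_{lv}\,n_{l\to v}$$

by iteration from $n=1$. Every iterate has mean 1, so successive differences contract in mean square by the factor $B_D\mathbb Et_e^2<1$. The limit has mean 1 and second moment $O(D)$.

Put $f_v=k_v'\eta+\sum_lt_{lv}n_{l\to v}$, which vanishes at vertices of degree above $D$. On a remaining edge, $(t^2f_v-tf_w)/(1-t^2)=-tn_{w\to v}$. Without the deleted edges, $\mathcal Q(f)$ would therefore equal $\eta\,\mathbb E[k_o'f_o]=\eta c_D(1+\bar t)$, which has a negative limit as $D\to\infty$.

The deleted edges add $O(D\,\mathbb P(j\ge D))$, which is $o(1)$ because $B<\infty$. Fix a large $D$, and approximate $f$ in mean square by bounded local functions vanishing at degrees above $D$. ∎

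*Proof of Theorem 2.* By the *profile* of $\sigma$ we mean $\Gamma_\sigma$ together with the empirical law of $(k_i,\xi_i,\sigma_i)$. The paramagnetic profile is $(\Gamma_0,\,p(k)2^{-p-1})$.

Let $\Lambda_R\le1$. As $\Gamma_\sigma\to\Gamma_0$, a single configuration contributes at most $2^{-N}e^{N(\Psi_0+o(1))}$ to the first moment. By Lemma 3 and Hoeffding's inequality, the first moment has rate at most $\Psi_0$, and strictly smaller rate outside any neighbourhood of the paramagnetic profile.

(a) Lemma 2 gives $P\ge\Psi_0$, so both claims follow.

(b) Choose $\lambda<1$ with $\lambda^2\Lambda_{SG}<1<\lambda\Lambda_{SG}$, and define $K'$ by $\tanh K'=\lambda t$. Lemma 3 applied to $K'$ shows that $P_N(K')\le\Psi_0(K')+o(1)$ with high probability.

Now fix $\sigma$ and condition the graph on $\Gamma_\sigma$, with the profile tending to the paramagnetic one. In the local limit, a vertex of class $(x,\sigma)$ has children of class $(y,\sigma')$ with probability $2^{-p-1}(1+t\sigma\sigma')$. After the gauge transformation by $\sigma$, the weights $\lambda t\sigma\sigma'$ are i.i.d., with mean $\lambda\tau$ and second moment $\lambda^2\tau$. By Lemma 4, $\liminf P_N(K')\ge\Psi_0(K')+\delta$ for the conditioned graph.

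This holds along every such sequence of profiles. By concentration, the event $\mathcal B=\{P_N(K')\le\Psi_0(K')+\delta/3\}$ therefore has exponentially small conditional probability, uniformly over some neighbourhood of the paramagnetic profile. Hence the first moment of $Z\mathbf 1_{\mathcal B}$ has rate strictly below $\Psi_0$. Since $\mathcal B$ holds with high probability, Markov's inequality proves (b).

(c) After the gauge transformation by $\xi^1$, the weights $t\,x^1y^1$ on the limit tree are i.i.d., with mean $\theta$ and second moment $\tau$. Lemma 4 gives $P>\Psi_0$.

For Hebbian bonds put $\kappa=\beta/c$. We claim that $\theta_S\le1/(B+1)$ for $|S|\ne1$. For $p\le4$ the only such coefficient that can be nonzero is $(\tanh3\kappa-3\tanh\kappa)/4$ or $(\tanh4\kappa-2\tanh2\kappa)/8$, and both are negative. For any $p$, taking two half-differences and using $|\tanh''|\le1$ gives

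$$|\theta_S|\le\kappa^2\qquad(|S|\ne1).\tag{9}$$

Let $p\ge5$. Parseval's identity gives $p\theta^2\le\tau<\theta$, so $\tau<\theta<1/5$. If $t_\pm$ are the values of $t$ at $\eta^1=\pm1$, then $t_+-t_-=(1-t_+t_-)\tanh2\kappa$. Hence $\theta\ge\frac12(1-\tau)\tanh2\kappa\ge\frac25\tanh2\kappa$.

It follows that $\tanh2\kappa<\frac12$, so $\tanh2\kappa\ge1.8\kappa$ and $\theta\ge0.72\kappa$. Thus $2\kappa^2\le5\theta^2\le\tau<1/B$, and (9) proves the claim.

Use (7) with $\tilde T=\theta\Pi+(1-\Pi)/(B+1)$. If $\Pi m=0$, then $u=m/(B+1)$ and $\mathbb E\log\cosh(ku_x)\le\frac12\langle k^2\rangle\|u\|^2=\frac c2(u,m)$. So $\mathcal A\le\Psi_0<P$ on $\{M=0\}$. Upper semicontinuity finishes the proof. ∎

We now identify the solutions that take over at $\beta_R$. A solution is *condensed* if, for some $\mu$ and a single random variable $u$, each $Q_x$ is the law of $x^\mu u$. This is the ansatz left unproved in [1]. We consider $p\ge3$, since for $p\le2$ the model is gauge equivalent to a ferromagnet.

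Write $B_r=\mathbb E\,j(j-1)\cdots(j-r+1)$. We treat the following degree laws, with $V_1$ evaluated at $\beta_R$.

| Case | Degree law | $\nu$ | $\omega(a)$ | $V_1$ |
|---|---|---|---|---|
| I | $\langle k^4\rangle<\infty$ | $2$ | $a^2$ | $B_2^2\tau/(1-\Lambda_{SG})+B_3/3$ |
| II | $p(k)\sim C_0k^{-5}$ | $2$ | $a^2\log(1/a)$ | $C_0/(3c)$ |
| II | $p(k)\sim C_0k^{-\gamma}$, $3<\gamma<5$ | $\gamma-3$ | $a^{\gamma-3}$ | $\frac{C_0}{c(\gamma-2)}\int_0^\infty s^{2-\gamma}\tanh^2s\,ds$ |

**Theorem 3.** *Let $p\ge3$ and $\beta_R<\beta_{SG}$, and let the degree law be as in the table. For $\beta>\beta_R$ sufficiently close to $\beta_R$, exactly $2p$ solutions maximize $\Psi$, and all of them are condensed. Their overlap vectors are $\pm m_*\mathbf e_\mu$, where*

$$\omega(m_*/c)\sim\frac{B(\Lambda_R-1)}{V_1}\qquad(\beta\downarrow\beta_R).$$

By convexity and Theorem 1, $m_*\mathbf e_1$ is the limit of the thermal average of $m(\sigma)$ in the field $\mathbf h=\epsilon\,\mathbf e_1$, when first $N\to\infty$ and then $\epsilon\downarrow0$. Since $\Lambda_R-1$ is of order $\beta-\beta_R$, the critical exponent is $1/\nu$. For fixed $p$ and $\phi$, the hypothesis $\beta_R<\beta_{SG}$ holds whenever $B$ is large enough, because $\tau/\theta\to0$ at weak coupling.

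*Proof.* *Step 1: maximizers are small.* Let $Q$ be a maximizer at $\beta_R$, so that $\Psi(Q)=\Psi_0$. For a symmetric kernel $L$, Lemma 3 gives

$$\limsup P_N(K+\lambda L)\le\Psi_0+\tfrac c2\lambda\,\mathbb E[Lt]+o(\lambda).$$

Comparing this with (4) for both signs of $\lambda$, we find $\mathbb E[(t+nn')/(1+tnn')\mid x,y]=t$. Equivalently,

$$\bar n(x)\bar n(y)=t(x,y)\,\mathbb E\Big[\frac{(nn')^2}{1+tnn'}\,\Big|\,x,y\Big].\tag{10}$$

As $p\ge3$, we have $t(x,y)>0$ whenever $x$ and $y$ differ in one bit. If $Q$ were nontrivial, (2) would then give $W_x\ne\delta_0$ for all $x$. By (10), $\bar n$ would have a constant strict sign on $X$. This contradicts (10) at $y=-x$.

So $Q$ is trivial. By compactness, maximizers tend to the trivial solution as $\beta\to\beta_R$.

*Step 2: comparing two small solutions.* We describe messages by $z=\tanh u$. They lie in a fixed compact interval of $(-1,1)$ and combine by $z\oplus w=(z+w)/(1+zw)$. For a solution put $a(x)=Q_x(z)$ and $v(x)=Q_x(z^2)$.

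Let $\beta\to\beta_R$ from either side, and let $Q,Q'$ be solutions at the same $\beta$ that tend to the trivial one. In each sublattice, let $w_{ij}$ be the $\oplus$-sum of $i$ independent messages from $Q$ and $j-1-i$ from $Q'$. Define the following functions on $X$:

$$[f]=\mathbb E\sum_{i=0}^{j-1}f(w_{ij}),\qquad\chi=[w^2],\qquad\rho=[w(1-w^2)].$$

Put $\varepsilon^2=\max\chi$. Then $\varepsilon\to0$ by dominated convergence, and $[|w|]\le\sqrt B\,\varepsilon$.

Let $\Delta_x=Q_x-Q_x'$, $d=a-a'$ and $d_2=v-v'$. Exchanging the messages one at a time in (2) gives

$$\Delta_x(g)=\mathbb E_y\,\mathbb E\sum_{i<j}\Delta_y\big(z\mapsto g(t(x,y)(z\oplus w_{ij}))\big).\tag{11}$$

Let $\zeta$ be the supremum of $\Delta_x(g)$ over $x$ and over $g$ with $g(0)=g'(0)=0$ and $|g''|\le1$. For such $g$, the function $G(z)=g(t(z\oplus w))$ satisfies $|G'(0)|\le t^2|w|$ and $|G''|\le t^2(1+C|w|)$. So (11) gives $\zeta\le(\Lambda_{SG}+C\varepsilon)\zeta+C\varepsilon\|d\|$, whence

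$$\zeta\le C\varepsilon\|d\|.\tag{12}$$

In particular, $d=0$ implies $Q=Q'$.

Next we expand

$$z\oplus w=w+(1-w^2)z-w(1-w^2)z^2+g_1(z),\qquad(z\oplus w)^2=w^2+2w(1-w^2)z+z^2+g_2(z).$$

Both remainders vanish at 0 together with their derivatives, and $g_1''=O(w^2)$, $g_2''=O(|w|)$. Let $T_2$ be the operator with kernel $t^2$, and put $R=(1-BT_2)^{-1}T_2$. From (11) and (12),

$$d_2=2R(\rho d)+O(\varepsilon^2\|d\|),\qquad d=T\big(Bd-\chi d-2\rho R(\rho d)\big)+O(\varepsilon^3\|d\|).\tag{13}$$

The operator $1-BT$ has a bounded inverse on the range of $1-\Pi$, so $(1-\Pi)d=O(\varepsilon^2\|d\|)$. If $Q\ne Q'$, pairing the second equation with $\Pi d$ gives

$$\frac{\Lambda_R-1}\theta=\frac{(d,\chi d)+2(\rho d,R(\rho d))}{\|d\|^2}+o(\varepsilon^2).\tag{14}$$

*Step 3: the value of a small solution.* In this step and the next, $Q$ is nontrivial and $Q'$ is trivial. Then $d=a$ and $d_2=v$, and $w_{ij}=w_i$ is the $\oplus$-sum of $i$ messages. Put $A=\|a\|>0$. By (12), $v=O(\varepsilon A)$. Along a subsequence, $a/A\to\hat a=\sum_\mu\alpha_\mu x^\mu$ with $|\alpha|=1$.

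Let $H(i)=\mathbb E[\log(1+zw_i)\mid x]$, where $z$ is a further independent message. Adding the messages one at a time in the first term of $\Psi$ gives

$$\Psi(Q)-\Psi_0=\mathbb E\Big[\sum_{i<k}H(i)-\frac k2H(k-1)\Big]=c\,\mathbb E\sum_{i<j}\Big(\frac12-\frac{i+1}{j+1}\Big)\big(H(i+1)-H(i)\big).$$

The coefficients in the last sum add up to zero. The increment $H(i+1)-H(i)$ is the mean of $F(w_i)$, where

$$F(w)=\mathbb E_{z,z'}\log(1+Y),\qquad Y=\frac{(1-w^2)zz'}{(1+zw)(1+z'w)} .$$

Here $\mathbb EY=(1-w^2)(a-vw+O(vw^2))^2$, and $\log(1+Y)-Y$ is $z^2z'^2$ times a smooth function. Hence $F(0)-F(w)=a^2w^2+2avw+O(\varepsilon A^2w^2+\varepsilon^2A^2|w|)$, and

$$\Psi(Q)-\Psi_0=c\,\mathbb E\sum_{i<j}\Big(\frac{i+1}{j+1}-\frac12\Big)(a^2w_i^2+2avw_i)+O(\varepsilon^3A^2).\tag{15}$$

*Step 4: asymptotics.* We show that

$$\frac{\Lambda_R-1}\theta\sim V(\alpha)\,\omega(A),\qquad\Psi(Q)-\Psi_0\sim\frac{c\nu}{2\nu+4}\,V(\alpha)\,A^2\omega(A),\tag{16}$$

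where $V(\alpha)\ge V_1$, with equality exactly for $\alpha=\pm\mathbf e_\mu$.

*Case I.* Bounding $|w_i|$ by $|\sum_{\ell\le i}u_\ell|$ gives $\varepsilon^2\le C(A^2+\varepsilon A)$. So $\varepsilon=O(A)$, $v=O(A^2)$ and $\mathbb Ew_i^2\le Ci^2A^2$. For fixed $i$,

$$\mathbb Ew_i=ia+o(A),\qquad\mathbb Ew_i^2=iv+i(i-1)a^2+o(A^2).$$

Dominated convergence and (13) give, to leading order,

$$\rho=\tfrac12B_2a,\qquad\chi=\tfrac12B_2v+\tfrac13B_3a^2,\qquad v=B_2R(a^2).$$

The weights in (15) turn $i$ into $B_2/12$ and $i(i-1)$ into $B_3/12$. So (14) and (15) give (16) with

$$V(\alpha)=B_2^2(\hat a^2,R\hat a^2)+\frac{B_3}3\mathbb E\hat a^4=B_2^2r_0+\frac{B_3}3+4\Big(B_2^2r_2+\frac{B_3}3\Big)\sum_{\mu<\mu'}\alpha_\mu^2\alpha_{\mu'}^2 .$$

Here $r_0=\tau/(1-\Lambda_{SG})$ and $r_2$ are the eigenvalues of $R$ on the functions $1$ and $x^1x^2$. The corresponding eigenvalue of $T_2$ on $x^1x^2$ is $\operatorname{Cov}(t^2,(x\cdot y)^2)/(p(p-1))$. It is positive because $t^2$ increases strictly with $|x\cdot y|$, so $r_2>0$. Also $B_2>0$, because $\beta_R<\infty$ forces $B>1$. This proves the claim about $V$.

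*Case II.* Write $\omega=\omega(A)$, and note that $A^2=o(\omega)$. We have $\mathbb P(j>i)\sim C_0i^{-1-\nu}/(c(\gamma-2))$. Hence, as $s\downarrow0$,

$$\mathbb E\sum_{i<j}\tanh^2(is)\sim V_1\omega(s),\qquad\mathbb E\,j\tanh^2((j-1)s)\sim(\nu+1)V_1\omega(s).\tag{17}$$

Take $\delta=1$ if $\nu>1$. Otherwise take $\delta<\nu$ with $\delta(1+\nu/2)>\nu$. A message $u$ has mean $a+O(v)$ and variance $O(v)$, so

$$\mathbb E\sum_{i<j}(w_i-\tanh(ia))^2\le C\,\mathbb E\,j\min(1,j\varepsilon A)\le C(\varepsilon A)^\delta.\tag{18}$$

Thus $\varepsilon^2\le C\omega+C(\varepsilon A)^\delta$. By the choice of $\delta$, this gives $\varepsilon^2=O(\omega)$, and the bound in (18) is $o(\omega)$. It follows that

$$\chi=V_1\omega\,|\hat a|^\nu+o(\omega),\qquad[|w|]\le CA^\delta+o(\sqrt\omega)=o(\sqrt\omega).$$

So the term with $\rho$ in (14) and the term with $v$ in (15) are of lower order. Finally,

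$$\mathbb E\Big[\Big(\frac{i+1}{j+1}-\frac12\Big)\mathbf 1_{j>i}\Big]\sim\frac\nu{2\nu+4}\,\mathbb P(j>i)\qquad(i\to\infty).$$

This proves (16) with $V(\alpha)=V_1\mathbb E|\hat a|^{2+\nu}$. By Jensen's inequality $V(\alpha)\ge V_1$. Equality holds only if $\hat a^2$ is constant, that is, if $\alpha=\pm\mathbf e_\mu$.

*Step 5: condensed solutions exist.* The condensed solutions are given by the fixed points in law of $u=u_{\tilde t}(\sum_{\ell\le j}u_\ell)$, where $\tilde t$ is distributed as $t\,x^1y^1$. On laws with mean $s$, apply this map and then shift the result back to mean $s$. This contracts the quadratic Wasserstein distance by the factor $\sqrt{\Lambda_{SG}}$.

Let $g_\beta(s)$ be the mean before the shift, at the fixed point. It is bounded in $s$ and continuous in $(\beta,s)$. The standard deviation $\varsigma$ of the fixed point obeys $\varsigma\le\|u_{\tilde t}(js)\|_2+\sqrt{\Lambda_{SG}}\,\varsigma$. So $\varsigma^2\le C\,\mathbb E\min(1,j^2s^2)=o(s)$, and

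$$g_\beta(s)=\mathbb Eu_{\tilde t}(js)+O(\varsigma^2)=\Lambda_Rs+o(s)\qquad(s\downarrow0).$$

A condensed solution with positive mean therefore exists whenever $\Lambda_{SG}<1<\Lambda_R$, for any $p$ and any degree law.

We need one that is small. By (16), there are no small nontrivial solutions for $\beta\le\beta_R$ near $\beta_R$. For such $\beta$, then, $g_\beta(s)\ne s$ on a fixed interval $(0,s_0]$. On this interval $g_\beta(s)<s$ if $\beta<\beta_R$, and hence, by continuity, also at $\beta_R$. For $\beta\downarrow\beta_R$ the intermediate value theorem now gives nontrivial solutions $Q^*$, condensed on pattern 1, that tend to the trivial one.

*Step 6: they are the only maximizers.* By (16), $\Psi(Q^*)>\Psi_0$. A maximizer $Q$ is thus nontrivial, and it is small by Step 1. Also by (16), at given $\beta$ the gain $\Psi-\Psi_0$ is asymptotically proportional to $A^2$. So $A\ge(1+o(1))A^*$, which forces $V(\alpha)\le V_1$. After a signed permutation of the patterns we may assume that $\alpha=\mathbf e_1$ and $A\sim A^*$.

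Suppose that $Q\ne Q^*$ along a sequence, and apply (14) with $Q'=Q^*$. Now $w_{ij}$ combines $j-1$ messages, each of mean $Ax^1+o(A)$, and the estimates of Step 4 apply to it. In Case II, (17) shows that the right side of (14) is asymptotic to $(\nu+1)V_1\omega(A)$.

In Case I we have $\chi\sim(B_2^2r_0+B_3)A^2$ and $\rho\sim B_2Ax^1$. The function $x^1\Pi d$ lies in the eigenspaces of $r_0$ and $r_2$. So the right side of (14) is at least

$$\big(B_2^2r_0+B_3+2B_2^2\min(r_0,r_2)+o(1)\big)A^2 .$$

Either result contradicts (16). Hence $Q=Q^*$.

Finally, $m_*=\mathbb E\tanh(k\,\mathbb Eu)+O(v)\sim cA$, and $\theta\to1/B$. The stated asymptotics follow from (16). ∎

## 5. Comparison with the replica predictions for $\gamma\le3$

For $\gamma\le3$, which includes both degree laws simulated in [1], replica theory predicts that retrieval survives however high the temperature. Theorem 1 does not apply, since $\Lambda_{SG}=\infty$. At weak coupling, however, $\tau$ is much smaller than $\theta$. We can therefore remove the hubs that make $\Lambda_{SG}$ large while keeping those that produce retrieval.

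Let $\kappa=\beta/c$. For $\gamma<3$ define

$$C_1=\frac{C_0}c\int_0^\infty s^{1-\gamma}\tanh s\,ds,\qquad M_*=(C_1\kappa^{\gamma-2})^{1/(3-\gamma)},\qquad g_*=\frac{3-\gamma}{2(\gamma-1)}\,\beta M_*^2 .$$

**Theorem 4.** *Let the bonds be Hebbian, and let $p(k)\sim C_0k^{-\gamma}$ with $2<\gamma\le3$.*

*(a) For every sufficiently small $\beta>0$ we have $\liminf P_N>\Psi_0$, and $\{|M(\sigma)|\le\delta\}$ is negligible for some $\delta>0$.*

*(b) Let $\gamma<3$ and $\delta>0$. For every sufficiently small $\beta>0$, all limit points of $P_N-\Psi_0$ lie within $\delta g_*$ of $g_*$. Outside a negligible set, $M(\sigma)$ lies within $\delta M_*$ of one of the $2p$ points $\pm M_*\mathbf e_\mu$.*

*Proof.* Here $o(1)$ refers to $\kappa\to0$. Fix a small $\eta>0$, and let $D$ be maximal subject to $\kappa^2\mathbb E[j\mathbf 1_{j<D}]\le\eta$. Then $D\asymp\kappa^{-2/(3-\gamma)}$ if $\gamma<3$, and $\log D\asymp\kappa^{-2}$ if $\gamma=3$.

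Delete all edges at vertices of degree above $D$. Given its degrees, the remaining graph is a configuration model. We mark its parameters with primes. It has $B'\sim\eta/\kappa^2$, so $\Lambda_{SG}'<1<\Lambda_R'$ for coupling strengths in $[\kappa/2,\kappa]$.

The isolated hubs have zero magnetization, and loops have positive couplings. Jensen's inequality therefore gives

$$\liminf P_N-\Psi_0\ge P'-\Psi_0'-C\kappa^2D^{2-\gamma}.\tag{19}$$

The last term is $O(\kappa g_*)$ if $\gamma<3$, and at most $e^{-1/(C\kappa^2)}$ if $\gamma=3$.

*Solutions of the truncated model.* Take any nontrivial solution. In this proof put

$$a(x)=Q_x(u),\qquad A=\max|a|,\qquad v=\max_xQ_x(u^2),\qquad U=\mathbb E\tanh(j'A).$$

We have $\mathbb E[n^2\mid x]\le2U+2B'v$ and $|u_t(h)|\le p\kappa|\tanh h|$. For small $\eta$ it follows that $v\le C\kappa^2U$, that $\mathbb E[n^2\mid x]\le3U$, and that $A>0$. Taylor's formula then gives

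$$\bar n(x)=\mathbb E\tanh(j'a(x))+O(\eta U),\qquad a=\kappa\Pi\bar n+O(\kappa^3U).$$

The last error is $O(\kappa A)$, because $U\le B'A$. Hence $A\asymp\kappa\|\Pi\bar n\|\le C\kappa U$. Evaluating $(a,\bar n)$ with each of the two formulae gives

$$(2^{-p}-C\eta)AU\le(a,\bar n)\le CA^2/\kappa+C\kappa AU.$$

Therefore

$$A\asymp\kappa U,\qquad\|\Pi\bar n\|\asymp U,\qquad v=O(\kappa A).\tag{20}$$

In particular $\mathbb E\min(j',1/A)\le CU/A\le C/\kappa$. So $A\ge\kappa^{1/(3-\gamma)}/C$ if $\gamma<3$, and $A\ge e^{-C/\kappa}$ if $\gamma=3$. These estimates hold uniformly for coupling strengths in $[\kappa/2,\kappa]$.

*The case $\gamma=3$.* On this interval of coupling strengths, $P'>\Psi_0'$ by Theorem 2, so the maximizers in Theorem 1 are nontrivial. The function $P'$ is convex in the coupling strength. By (4) and (20), the derivative of $P'-\Psi_0'$ is almost everywhere equal to

$$\frac{c'}2\,\mathbb E\Big[(x\cdot y)\frac{(1-t^2)nn'}{1+tnn'}\Big]=\frac{c'}2\|\Pi\bar n\|^2+O(\kappa U^2)\ge e^{-C/\kappa}.$$

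Integrating over the interval and using (19) gives $\liminf P_N-\Psi_0\ge e^{-C/\kappa}$.

By (9) and $\theta\le\kappa$, we may use $\tilde T=\kappa\Pi+\kappa^2(1-\Pi)$ in (7). If $\Pi m=0$, this gives

$$\mathcal A-\Psi_0\le\sup_u\Big[Cu^2\log\Big(2+\frac1{|u|}\Big)-\frac{cu^2}{2\kappa^2}\Big]\le e^{-1/(C\kappa^2)}.$$

This is smaller than the lower bound just obtained, which proves (a) for $\gamma=3$.

*The case $\gamma<3$.* As $s\downarrow0$,

$$\mathbb E\tanh(js)\sim C_1s^{\gamma-2},\qquad\mathbb E\log\cosh(ks)\sim\frac{cC_1}{\gamma-1}s^{\gamma-1}.$$

The same holds for $j'$ and $k'$ when $sD\to\infty$. The function $\frac{cC_1}{\gamma-1}s^{\gamma-1}-\frac{cs^2}{2\kappa}$ has its maximum $g_*$ at $s=\kappa M_*$.

Take the condensed solution of the truncated model provided by Step 5 above. In the gauge of pattern 1, its messages have mean $A$ and variance $O(\kappa A)$. Put $w_i=\tanh\sum_{\ell\le i}u_\ell$. Uniformly in $i$,

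$$\mathbb Ew_i=(1+o(1))\tanh(iA),\qquad\mathbb Ew_i^2\le C\tanh(iA).$$

This follows from Taylor's formula when $iA\le\kappa^{-1/2}$, and from Chebyshev's inequality otherwise. Hence $A\sim\kappa\,\mathbb E\tanh(j'A)$. Since $AD\to\infty$, we conclude that $A\sim\kappa M_*$.

With $z=\tanh u$ we have $\mathbb Ez\sim A$ and $\mathbb Ez^2=O(\kappa A)$. So $\mathbb E\log(1+zw_i)\sim A\tanh(iA)$, uniformly in $i\ge1$. The first identity of Step 3 now gives

$$\Psi'-\Psi_0'=(1+o(1))\,\mathbb E\log\cosh(k'A)-(1+o(1))\frac{cA^2}{2\kappa}\sim g_* .$$

By (19), $\liminf P_N-\Psi_0\ge(1-o(1))g_*$.

In the other direction, (7) with the same $\tilde T$ reads

$$\mathcal A-\Psi_0\le\mathbb E\log\cosh(ku_x)-\frac c{2\kappa}\|\Pi u\|^2-\frac c{2\kappa^2}\|(1-\Pi)u\|^2,\qquad\Pi u=\kappa\sum_\mu M^\mu x^\mu .$$

Write $u=\kappa M_*\hat u$. Since $\mathbb E\log\cosh(ks)\le C|s|^{\gamma-1}$, the right side can be nonnegative only if $\hat u=O(1)$ and $(1-\Pi)\hat u=o(1)$. It is then at most

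$$\beta M_*^2\Big(\frac{\mathbb E|\hat u|^{\gamma-1}}{\gamma-1}-\frac{\mathbb E\hat u^2}2+o(1)\Big)\le(1+o(1))g_* .$$

Asymptotic equality requires $|\hat u(x)|\to1$ for all $x$. The only functions in the range of $\Pi$ with modulus one are $\pm x^\mu$. This proves (b), which implies (a). ∎

## 6. Conclusions

For degree laws with a finite second moment, the RS equations of [1] give the exact free energy throughout $\Lambda_{SG}\le1$, and the physical solution is the one of lowest free energy. For odd, strictly increasing learning rules, the two predicted bifurcation lines are the true boundary of the paramagnetic phase, away from their intersection.

Under the hypotheses of Theorem 3, the retrieval transition is continuous and mixtures of patterns are not optimal near it. The overlap exponent is that of the ferromagnet [8], in spite of the frustration. For Hebbian bonds and $2<\gamma\le3$, retrieval persists at arbitrarily high temperatures.

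Some predictions of [1] remain unproved. We have not determined the free energy exactly when $\Lambda_{SG}>1$, nor the boundary between the retrieval and spin glass phases. Exact condensation is established only near $\beta_R$. For $\gamma\le3$, our results do not cover low temperatures.
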